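\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Beyond Schur monotonicity for functionals of product measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}

\begin{abstract}
Let $H(a)=\E h(\sum_i a_i^{1/q}X_i)$, where $h$ is positive definite and the $X_i$ are independent symmetric random variables whose characteristic functions, evaluated at $r^{1/q}$, are all log-convex or all log-concave in $r$. For identically distributed summands, Malliaris showed that $H$ is log-convex, respectively Schur concave. Under a convexity condition on the spectral density of $h$ we strengthen both conclusions: $G^{-1}\circ H$ is concave, respectively convex, where $G$ is an explicit Laplace transform. For $q$-stable laws this function is linear. A consequence for $q=2$ is a convexity property of the moments of order $2<p\le4$, with sharp Khinchin inequalities. For $q=2$ and in every dimension, we also determine all continuous even $h$ of polynomial growth for which the Schur monotonicity holds for all such laws with enough moments. In particular, the exponent $4$ cannot be raised.
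\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Volumes of hyperplane sections and moments of weighted sums can often be written as $\E h(\theta_1X_1+\dots+\theta_nX_n)$, and their extremizers are then found by proving Schur monotonicity in $(\theta_1^2,\dots,\theta_n^2)$. This was done by Koldobsky \cite{Kol} for sections of $\ell_p$-balls with $p<2$, by Lata{\l}a and Oleszkiewicz \cite{LO95} for uniform variables, and by Eskenazis, Nayar and Tkocz \cite{ENT} for Gaussian mixtures. More recently, Ch\'avez and Sheng \cite{CS} treated even moments under a condition on the moment sequence.

Malliaris \cite{Mal} gave a general criterion in terms of the Fourier transform. Fix $q>0$ and let $X_1,\dots,X_n$ be independent symmetric random vectors in $\R^d$ with non-negative characteristic functions $\hat\mu_i$. We speak of the \emph{log-convex case} (resp.\ the \emph{log-concave case}) if
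\[
r\mapsto\hat\mu_i(r^{1/q}t)\quad\text{is log-convex (resp.\ log-concave) on }[0,\infty)
\]
for all $i$ and all $t\in\R^d$. Put
\[
S_a=a_1^{1/q}X_1+\dots+a_n^{1/q}X_n,\qquad H(a)=\E h(S_a),\qquad a\in[0,\infty)^n.
\]
The main result of \cite{Mal}, Theorem 3.3 there, concerns identically distributed $X_i$ with a positive integrable characteristic function. It says that for every continuous positive definite $h$, the function $H$ is log-convex in the log-convex case and Schur concave in the log-concave case. It also shows that these conditions on the law are necessary if all such $h$ are allowed. Moment comparisons follow for $-1<p\le2$.

Two questions remain. The first is how much convexity $H$ has for a given $h$. Schur concavity only compares weights that are ordered by majorization, and log-convexity is usually strict even for $q$-stable laws, which belong to both cases. The second is which functions $h$, besides the positive definite ones, can be used.

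\subsection{Main results and organization}
Call a positive random variable \emph{admissible} if it is constant, or if it has a positive $C^2$ density $w$ on $(0,\infty)$ such that
\begin{equation}\label{adm}
s\mapsto s^2(\log w)''(s)\quad\text{is non-decreasing.}
\end{equation}
For smooth $w$ this says that $sw'(s)/w(s)$ is convex. Here is the one-dimensional form of our main result. The summands need not be identically distributed and need not have densities.

\begin{theorem}\label{intro}
Let $d=1$, $q>0$ and $h(x)=\E\cos(\xi x)$, where $\xi\ne0$ almost surely. Set $G(\lambda)=\E e^{-\lambda|\xi|^q}$.
\begin{enumerate}
\item If $|\xi|^q$ is admissible, then $G^{-1}\circ H$ is concave in the log-convex case and convex in the log-concave case.
\item If $\log|\xi|$ has a log-concave law, then $H$ is quasi-concave in the log-concave case.
\end{enumerate}
\end{theorem}

Since $\log G$ is convex and decreasing, and symmetric quasi-concave functions are Schur concave, part (1) implies both conclusions of Malliaris for these $h$. For example, if $q=2$ and $\lambda>0$, then
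\[
a\mapsto\big(\E e^{-\lambda S_a^2}\big)^{-2}
\]
is concave in one case and convex in the other. The functions $e^{-\lambda|x|^p}$ with $0<p\le1$ and $(1+x^2)^{-\beta}$ with $\beta>0$ are covered by (1) for $q\ge2$, and by (2) for all $q$. Neither part holds for all positive definite $h$; see Section \ref{final}.

For $q\le2$, part (1) is sharp. Indeed, if $\hat\mu_i(t)=e^{-c_i|t|^q}$, then $G^{-1}(H(a))=\sum c_ia_i$. So if $\Phi$ is decreasing and $\Phi\circ H$ is concave (resp.\ convex) for these laws, then $\Phi\circ G$ is increasing and concave (resp.\ convex), and the corresponding statement about $\Phi\circ H$ follows from ours.

Passing to singular spectral densities gives results on moments. We write $\|S\|_p=(\E|S|^p)^{1/p}$, and $Z$ denotes a standard Gaussian.

\begin{corollary}\label{moments}
Let $d=1$ and $\E|X_i|^p<\infty$ for all $i$. In the log-convex (resp.\ log-concave) case the following hold on $(0,\infty)^n$.
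\begin{enumerate}
\item If $-1<p<\min(q,2)$ and $p\ne0$, then $a\mapsto\|S_a\|_p^q$ is concave (resp.\ convex).
\item If $q=2$ and $2<p\le4$, then both $a\mapsto\|S_a\|_p^2$ and
\[
\Delta(a)=\E|S_a|^p-\E|Z|^p\,\|S_a\|_2^p
\]
are convex (resp.\ concave).
\end{enumerate}
\end{corollary}

The next theorem answers the second question for $q=2$. It is a counterpart of the result of Baernstein and Culverhouse \cite{BC}, who found that bisubharmonicity plays this role for vectors uniform on spheres.

\begin{theorem}\label{class}
Let $q=2$, $d\ge1$ and $N\ge4$. Let $h:\R^d\to\R$ be continuous and even, with $|h(x)|\le C(1+|x|)^N$. Consider identically distributed summands with $\E|X_1|^N<\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] $H$ is Schur convex for every $n$ and every such law in the log-convex case.
\item[(b)] $H$ is Schur concave for every $n$ and every such law in the log-concave case.
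\item[(c)] There are $c\in\R$, a symmetric matrix $B$, a finite positive measure $\sigma$ on $S^{d-1}$, and a positive measure $\nu$ on $\R^d\setminus\{0\}$ with $\int\min(1,|t|^4)\,d\nu<\infty$, such that
\begin{equation}\label{rep}
\begin{split}
h(x)=c+\langle Bx,x\rangle&+\int\langle x,\theta\rangle^4\,d\sigma(\theta)\\
&+\int\Big(\cos\langle x,t\rangle-1+\tfrac12\langle x,t\rangle^2\mathbf 1_{|t|\le1}\Big)\,d\nu(t).
\end{split}
\end{equation}
\end{enumerate}
\end{theorem}

This class contains all real continuous positive definite functions, and also $|x|^p$ for $2\le p\le4$. Its members are $O(1+|x|^4)$, so it contains neither $|x|^p$ nor $-|x|^p$ when $p>4$. Thus the Fourier condition gives Schur monotonicity of moments up to order four and no further, although for Gaussian mixtures it holds for all $p\ge2$ \cite[Theorem 3]{ENT}.

Theorem \ref{intro} comes from a statement about averages $\int_0^\infty F(sa)w(s)\,ds$ of a log-convex or log-concave function $F$. The closest earlier results concern log-concave $F$ and the weights $w(s)=s^{r-1}$. They are Ball's theorem \cite{Ball} for $r>0$, and its recent extension to $-1<r\le0$ by Langharst \cite{Lan}. Part (1) of Corollary \ref{moments} can also be deduced from these theorems in the log-concave case, and from the argument of \cite{Mal} and homogeneity in the log-convex case. Our weights need not be homogeneous, and part (2) of the corollary corresponds to $-2\le r<-1$.

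The form of Theorem \ref{intro} is modelled on Ehrhard's inequality \cite{Ehr}. Its proof combines two classical tools. One is the $L^2$ duality method for the Brascamp--Lieb inequality \cite{BL}, as used for instance in \cite{CFM}. The other is a crossing argument of the kind used for the star order \cite{SS}.

Section \ref{prelim} collects background. Section \ref{main} proves Theorem \ref{intro} together with its version in $\R^d$. Corollary \ref{moments} and the Khinchin inequalities are proved in Section \ref{secmom}, and Theorem \ref{class} in Section \ref{secclass}.

\section{Preliminary notions}\label{prelim}

\subsection{Schur monotonicity}
We write $a\prec b$ if $a$ lies in the convex hull of the permutations of $b$. A function is Schur convex if it is non-decreasing for this order, and Schur concave if it is non-increasing. It is quasi-concave if its superlevel sets are convex. If $f$ is log-convex (resp.\ log-concave) on $[0,\infty)$, then $\prod_if(a_i)$ is Schur convex (resp.\ Schur concave); see \cite[Lemma 2.2]{Mal}.

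\subsection{Fourier transforms}
We use $\hat\mu(t)=\int e^{i\langle t,x\rangle}d\mu(x)$. In both of our cases the function $r\mapsto\hat\mu_i(r^{1/q}t)$ is non-increasing, since its logarithm is convex or concave on a half-line and is maximal at $0$.

Let $S$ be a symmetric random variable with characteristic function $\phi\ge0$. We need the classical formulas, valid in $[0,\infty]$ with constants $c_p>0$,
\begin{equation}\label{fourier}
\E|S|^p=c_p\int_0^\infty\frac{\phi_p(t)}{t^{p+1}}\,dt,\qquad
\phi_p(t)=\begin{cases}\phi(t),&-1<p<0,\\ 1-\phi(t),&0<p<2,\\ \phi(t)-1+\frac12t^2\E S^2,&2<p<4.\end{cases}
\end{equation}
The last two follow from scaling and Tonelli's theorem. For the first, write $|x|^p$ as a mixture of Gaussian functions and apply Parseval's identity to each of them.

\subsection{Hyperbolically completely monotone densities}\label{hcm}
This subsection is used only for examples. Bondesson's class of hyperbolically completely monotone (HCM) laws contains the gamma laws, and is closed under independent products and under powers with exponent at least $1$ \cite[Chapter 5]{Bon}. By the theorem of Bosch and Simon \cite{BS}, it contains the positive $\alpha$-stable laws for $\alpha\le1/2$. The canonical representation in \cite[Chapter 5]{Bon} shows that an HCM density is smooth and positive, with
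\[
\frac{sw'(s)}{w(s)}=b_0-b_1s+\frac{b_2}s-\int\frac{s}{s+y}\,d\Gamma_1(y)+\int\frac{1}{1+sy}\,d\Gamma_2(y),
\]
where $b_1,b_2\ge0$ and $\Gamma_1,\Gamma_2$ are positive measures on $[1,\infty)$. The right-hand side is convex and non-increasing. Hence, if $R$ has an HCM density, then $R$ is admissible and $\log R$ has a log-concave law.

\section{Product measures and radial averages}\label{main}

\subsection{The second variation}
In this subsection $w$ is a positive $C^2$ probability density on $(0,\infty)$, and
\[
G(\lambda)=\int_0^\infty e^{-\lambda s}w(s)\,ds,\qquad \kappa(s)=2-s^2(\log w)''(s).
\]
A \emph{profile} is a function $v\in C^2([0,\infty))$ such that $v(0)=0$ and $v'$ lies between two positive constants. Let $f_v$ be the probability density proportional to $e^{-v}w$, and let $\E_v$ denote integration against $f_v(s)\,ds$. All moments of $f_v$ are finite. Define
\[
J(v)=\sup_{z\in C_c^1(0,\infty)}\E_v\big[2z-s^2z'^2-\kappa z^2\big]\in[0,\infty].
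\]

Put $\rho=s^2f_v$ and $Dz=(\rho z)'/(sf_v)$. Note that $-(\log\rho)''=\kappa/s^2+v''$. For $z\in C_c^1(0,\infty)$ and $u\in C^1(0,\infty)$, integration by parts gives
\begin{equation}\label{ibp}
\begin{gathered}
\E_v[su\,Dz]=-\E_v[s^2u'z],\qquad \E_v[Dz]=\E_v[z],\\
\E_v[(Dz)^2]=\int\big(z'^2-(\log\rho)''z^2\big)\rho=\E_v\big[s^2z'^2+\kappa z^2+s^2v''z^2\big].
\end{gathered}
\end{equation}
A function $\psi\in L^2(f_v)$ is orthogonal to every $Dz$ exactly when the distributional derivative of $\psi/s$ vanishes. Therefore
\begin{equation}\label{dense}
\text{the closure of $\{Dz: z\in C_c^1(0,\infty)\}$ in $L^2(f_v)$ is }\{\psi:\E_v[s\psi]=0\}.
\end{equation}
If $v$ is linear, \eqref{ibp} shows that the expression defining $J(v)$ equals $1-\E_v(1-Dz)^2$. So \eqref{dense} gives
\begin{equation}\label{linear}
J(v)=1-\frac{(\E_vs)^2}{\E_vs^2}=1-\frac{G'(\lambda)^2}{G(\lambda)G''(\lambda)}\qquad\text{for }v(s)=\lambda s.
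\end{equation}

Call $V\in C^2(\R^n)$ \emph{regular} if $V(0)=0$, its first and second derivatives are bounded, and $\inf\partial_iV>0$ for each $i$. For such $V$ the function
\begin{equation}\label{average}
H(a)=\int_0^\infty e^{-V(sa)}w(s)\,ds
\end{equation}
is $C^2$ on $(0,\infty)^n$, takes values in $(0,1)$ there, and can be differentiated under the integral sign. The next lemma shows that $J$ controls its Hessian, from below for concave $V$ and from above for convex $V$.

\begin{lemma}\label{second}
Let $V$ be regular, $a\in(0,\infty)^n$, $b\in\R^n$ and $v(s)=V(sa)$. Denote by $H,\dot H,\ddot H$ the value and the first two derivatives of $t\mapsto H(a+tb)$ at $0$. Let $j<1$.
\begin{enumerate}
\item If $V$ is concave and $J(v)\ge j$, then $(1-j)H\ddot H\ge\dot H^2$.
\item If $V$ is convex and $J(v)\le j$, then $(1-j)H\ddot H\le\dot H^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u(s)=\langle\nabla V(sa),b\rangle$ and $M(s)=\nabla^2V(sa)$, so that $u'=\langle Ma,b\rangle$ and $v''=\langle Ma,a\rangle$. For $\tau\in\R$, differentiating \eqref{average} gives
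\[
Q(\tau):=\frac{\ddot H}H+2\tau\frac{\dot H}H+\tau^2=\E_v(su-\tau)^2-\E_v\big[s^2\langle Mb,b\rangle\big].
\]
For every $z\in C_c^1(0,\infty)$ we have
\begin{equation}\label{identity}
\begin{split}
Q(\tau)={}&\E_v(su-\tau+Dz)^2-\E_v\big[s^2\langle M(b-za),b-za\rangle\big]\\
&+\E_v\big[2\tau z-s^2z'^2-\kappa z^2\big].
\end{split}
\end{equation}
To check this, expand the first term by \eqref{ibp}. The terms $-2\E_v[s^2u'z]$ and $\E_v[s^2v''z^2]$ cancel against the second term of \eqref{identity}, and the other terms containing $z$ cancel against the third.

By scaling, the supremum over $z$ of the third term is $\tau^2J(v)$ if $\tau\neq0$. This also holds for $\tau=0$ when $J(v)$ is finite.

In case (1), the first line of \eqref{identity} is non-negative. Thus $Q(\tau)\ge j\tau^2$ for all $\tau\ne0$, and by continuity for all $\tau$. In case (2), choose $\tau$ with $\E_v[s(su-\tau)]=0$. By \eqref{dense}, the first term of \eqref{identity} can be made arbitrarily small, so $Q(\tau)\le j\tau^2$ for this $\tau$. Both claims now follow from
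\[
\min_\tau\big(Q(\tau)-j\tau^2\big)=\frac{\ddot H}H-\frac{\dot H^2}{(1-j)H^2}.\qedhere
\]
\end{proof}

Admissibility is used only in the following comparison.

\begin{lemma}\label{compare}
Assume \eqref{adm}. Let $v_0$ be a concave profile and $v_1$ a convex profile, with $\int e^{-v_0}w=\int e^{-v_1}w$. Then $J(v_1)\le J(v_0)$.
\end{lemma}

\begin{proof}
Write $f_i=f_{v_i}$, let $P_i$ be its distribution function, and let $T=P_1^{-1}\circ P_0$. This is an increasing $C^1$ diffeomorphism of $(0,\infty)$ which transports $f_0$ to $f_1$. We claim that
\begin{equation}\label{contract}
T(s)\le s\qquad\text{and}\qquad sT'(s)\le T(s).
\end{equation}

The function $v_1-v_0$ is convex and vanishes at $0$, so once positive it stays positive. The normalizing constants agree, so $f_1-f_0$ is first non-negative and then non-positive. Hence $P_1\ge P_0$, which is the first inequality.

For the second, fix $s_0$, put $c=T(s_0)/s_0\le1$, and let $\psi(s)=\log\big(cf_1(cs)/f_0(s)\big)$. Since $\kappa$ is non-increasing,
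\[
\psi''(s)=\frac{\kappa(s)-\kappa(cs)}{s^2}-c^2v_1''(cs)+v_0''(s)\le0.
\]
The densities $cf_1(cs)$ and $f_0(s)$ give equal mass to $(0,s_0)$, and equal mass to $(s_0,\infty)$. So $\psi$ has a zero in each of these intervals, and concavity gives $\psi(s_0)\ge0$. This means $T'(s_0)=f_0(s_0)/f_1(cs_0)\le c$, and \eqref{contract} is proved.

Given $z\in C_c^1(0,\infty)$, let $\tilde z=z\circ T$. By \eqref{contract} we have $s^2\tilde z'^2\le T^2z'(T)^2$ and $\kappa\le\kappa(T)$. Therefore
\[
J(v_0)\ge\E_{v_0}\big[2z(T)-T^2z'(T)^2-\kappa(T)z(T)^2\big]=\E_{v_1}\big[2z-s^2z'^2-\kappa z^2\big].
\]
Take the supremum over $z$.
\end{proof}

For quasi-concavity it is enough to keep $J$ away from $1$.

\begin{lemma}\label{bound}
Assume that $\gamma(s)=2+sw'(s)/w(s)$ is non-increasing. Then every convex profile $v$ satisfies
\[
1-J(v)\ge\frac{\E_v[s]\,\E_v[sv']}{\E_v[s^2v']}.
\]
\end{lemma}

\begin{proof}
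Write $f=f_v$, and note that $\rho'/\rho=\gamma/s-v'$ and $\kappa/s^2=-(\gamma/s)'$. Fix $I=[\alpha,\beta]\subset(0,\infty)$. All integrals below are over $I$. On the Sobolev space $H_0^1(I)$ consider the form
\[
\mathcal E(z)=\int\big(s^2z'^2+\kappa z^2\big)f=\int\big(z'^2-(\gamma/s)'z^2\big)\rho .
\]

We first show that $\mathcal E$ is coercive. Let $s_0$ maximize $\rho$ on $I$, and put $c=v'(s_0)>0$ and $k=\gamma/s-c$. The function $sk(s)$ is decreasing and $k(s_0)=\rho'(s_0)/\rho(s_0)$. Hence $k\ge0$ on $[\alpha,s_0)$ and $k\le0$ on $(s_0,\beta]$, so $k\,(v'-c)\le0$ on $I$. Integration by parts gives
\[
\mathcal E(z)=\int(z'+kz)^2\rho-\int k\,(v'-c)z^2\rho\ge\int(z'+kz)^2\rho.
\]
As $z(\alpha)=0$, the last integral dominates a positive multiple of $\|z\|_{H^1}^2$.

Consequently $2\int zf-\mathcal E(z)$ has a unique maximizer $z\in H_0^1(I)$. Comparison with $|z|$ shows that $z\ge0$. It is $C^2$ and solves $(\rho z')'+(\gamma/s)'\rho z=-f$, and the maximum is $J_I=\int zf$. Let $y=1/s-(\rho z)'/\rho$. The equation and an integration by parts give
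\[
y'=v''z\ge0,\qquad\int y\,sf=\int f-J_I.
\]
Put $\bar y=\int y\,sf\big/\int sf$. Since $y$ is non-decreasing and $\gamma$ is non-increasing, Chebyshev's integral inequality and the relation $\gamma sf=\rho'+v'\rho$ give
\[
0\ge\int(y-\bar y)\gamma\,sf=\big[(y-\bar y)\rho\big]_\alpha^\beta-\int v''z\rho+\int v'y\rho-\bar y\int v'\rho .
\]
The boundary term is non-negative, because $y(\alpha)\le\bar y\le y(\beta)$. The next two terms add up to $\int v'\big((\rho z)'+y\rho\big)=\int v'sf$. Thus $\bar y\int v'\rho\ge\int v'sf$, that is,
\[
\int f-J_I\ge\frac{\int sf\,\int v'sf}{\int v's^2f}.
\]
As $I$ increases to $(0,\infty)$, $J_I$ increases to $J(v)$, and the lemma follows.
\end{proof}

\subsection{The general argument}
We now combine the lemmas and remove the smoothness assumptions. We use the convention $G^{-1}(0)=+\infty$.

\begin{proposition}\label{radial}
Let $F:[0,\infty)^n\to[0,1]$ be continuous and non-increasing in each variable, with $F(0)=1$. Let $R$ be a positive random variable, $H(a)=\E F(Ra)$ and $G(\lambda)=\E e^{-\lambda R}$.
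\begin{enumerate}
\item If $R$ is admissible and $F$ is log-convex (resp.\ log-concave), then $G^{-1}\circ H$ is concave (resp.\ convex).
\item If $\log R$ has a log-concave law and $F$ is log-concave, then $H$ is quasi-concave.
\end{enumerate}
\end{proposition}

\begin{proof}
Both parts are immediate for constant $R$. In (2) we may add to $\log R$ an independent Gaussian whose variance tends to $0$, since quasi-concavity passes to pointwise limits. So we assume that $R$ has a positive $C^2$ density $w$. Then $H$ is positive and continuous, and it suffices to work on $(0,\infty)^n$.

Suppose first that $F=e^{-V}$, where $V$ is regular and concave (resp.\ convex). For (1), let $\Lambda=G^{-1}\circ H$ and fix $a$ and $b$. The profiles $v(s)=V(sa)$ and $\Lambda(a)s$ have the same normalizing constant $H(a)$. By Lemma \ref{compare} and \eqref{linear}, $J(v)\ge j$ (resp.\ $J(v)\le j$), where
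\[
1-j=\frac{G'(\Lambda)^2}{H\,G''(\Lambda)}.
\]
Now $\dot H=G'(\Lambda)\dot\Lambda$ and $\ddot H=G''(\Lambda)\dot\Lambda^2+G'(\Lambda)\ddot\Lambda$. So Lemma \ref{second} says that $G'(\Lambda)\ddot\Lambda\ge0$ (resp.\ $\le0$). Since $G'<0$, this proves (1).

For (2), fix a segment in $(0,\infty)^n$. The lower bound of Lemma \ref{bound} is positive and continuous along it. By Lemma \ref{second} there is $C>0$ with $\ddot H\le C\dot H^2$ on the segment. Then $e^{-CH}$ is convex there, so $H$ is quasi-concave.

For general $F$ let $V=-\log F$. If $V$ is convex, then $x\mapsto V(x_1^+,\dots,x_n^+)$ is convex and lower semicontinuous on $\R^n$. It is therefore the supremum of a sequence of affine functions $\ell_m$. Their slopes have non-negative coordinates, because the function vanishes on $(-\infty,0]^n$. If $V$ is concave, it is finite near $0$ and hence on the whole orthant. It is then the infimum on the orthant of a sequence of affine functions $\ell_m$, whose slopes have non-negative coordinates because $V\ge0$. With the upper sign in the convex case and the lower sign in the concave case, put
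\[
U_k=\pm\frac1k\log\sum_{m\le k}e^{\pm k\ell_m},\qquad V_k(x)=U_k(x)-U_k(0)+\frac{x_1+\dots+x_n}k .
\]
Each $V_k$ is regular, has the same convexity as $V$, and is non-negative on the orthant, where $V_k\to V$ pointwise. By dominated convergence the associated averages converge to $H$, and the conclusions pass to the limit.
\end{proof}

We can now prove the main theorem in every dimension. Theorem \ref{intro} is the case $d=1$, $Y=1$, $R=|\xi|^q$.

\begin{theorem}\label{general}
Let $q>0$, let $R$ be a positive random variable, and let $Y$ be a random vector in $\R^d$ independent of $R$. Set
\[
h(x)=\E\cos\big(R^{1/q}\langle x,Y\rangle\big),\qquad H(a)=\E h(S_a),\qquad G(\lambda)=\E e^{-\lambda R}.
\]
\begin{enumerate}
\item In the log-convex case, if $R$ is admissible, then $G^{-1}\circ H$ is concave.
\item In the log-concave case, assume that $|Y|=1$ and that the $\hat\mu_i$ are radial. If $R$ is admissible, then $G^{-1}\circ H$ is convex. If $\log R$ has a log-concave law, then $H$ is quasi-concave.
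\end{enumerate}
\end{theorem}

\begin{proof}
By Fubini's theorem $H(a)=\E F(Ra)$, where
\[
F(x)=\E\prod_{i=1}^n\hat\mu_i(x_i^{1/q}Y).
\]
This function is continuous and non-increasing in each variable, and $F(0)=1$. In (1) it is log-convex by H\"older's inequality, as in \cite{Mal}. In (2) the product does not depend on $Y$, so $F$ is log-concave. Apply Proposition \ref{radial}.
\end{proof}

\begin{remark}
By Bochner's theorem, every real continuous positive definite $h$ with $h(0)=1$ has the above form with $R=1$. Then $G^{-1}=-\log$, and part (1) is the log-convexity statement of \cite[Theorem 3.3]{Mal}. Any non-constant admissible factor $R$ gives a stronger statement, since $\log G$ is then strictly convex.
\end{remark}

\subsection{Examples}
Here $Z$ is a standard Gaussian vector in $\R^d$ and $|\cdot|$ is the Euclidean norm. In the log-concave case the $\hat\mu_i$ are assumed to be radial, which is automatic for $d=1$.

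\smallskip
\noindent$\bullet$ \textbf{Case $q=2$.} Let $h(x)=\E e^{-W|x|^2}$, where $W>0$ is independent of $Z$. This includes $e^{-\lambda|x|^p}$ for $0<p\le2$. Take $R=|Z|^2$ and $Y=\sqrt{2W}\,Z/|Z|$, so that $G(y)=(1+2y)^{-d/2}$. Then $H^{-2/d}$ is concave in the log-convex case. For $h(x)=e^{-\lambda|x|^2}$ we may rescale $R$ to have $|Y|=1$, so $H^{-2/d}$ is also convex in the log-concave case.

\smallskip
\noindent$\bullet$ \textbf{Case $q\ge2$.} Let $h$ be $e^{-\lambda|x|^p}$ with $p\in(0,1]\cup\{2\}$, or $(1+|x|^2)^{-\beta}$ with $\beta>0$. The corresponding $W$ is positive $(p/2)$-stable, constant, or gamma. Take $R=(2W|Z|^2)^{q/2}$ and $Y=Z/|Z|$. By Section \ref{hcm}, $R$ is admissible, so both statements on $G^{-1}\circ H$ hold.

\smallskip
\noindent$\bullet$ \textbf{Case $q<2$.} For the functions of the previous item, $\log R$ still has a log-concave law, so $H$ is quasi-concave in the log-concave case. If instead $h$ is proportional to the $q$-stable density with Fourier transform $e^{-|t|^q}$, then $R$ can be taken gamma with shape $d/q$, and $Y$ uniform on the sphere. Hence $H^{-q/d}$ is concave in the log-convex case and convex in the log-concave case.

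\section{Moment comparison}\label{secmom}

\begin{proof}[Proof of Corollary \ref{moments}]
We may assume that no $X_i$ vanishes almost surely. Let $F(x)=\prod_i\hat\mu_i(x_i^{1/q})$, so that $F(sa)=\E\cos(s^{1/q}S_a)$. For $\eps>0$ put
\[
w_\eps(s)=s^{-p/q-1}e^{-\eps(s+1/s)},\qquad I_\eps(\lambda)=\int_0^\infty\big(F(sa)-e^{-\lambda s}\big)w_\eps(s)\,ds.
\]
The weight $w_\eps$ is integrable, and $s^2(\log w_\eps)''=1+p/q-2\eps/s$ is increasing. By Proposition \ref{radial}, the unique zero $\Lambda_\eps(a)$ of the increasing function $I_\eps$ is concave (resp.\ convex) in $a$.

(1) By \eqref{fourier} and dominated convergence, for every $\lambda>0$,
\[
\lim_{\eps\to0}I_\eps(\lambda)=\operatorname{sgn}(p)\big(c_1\lambda^{p/q}-c_2\E|S_a|^p\big),
\]
where $c_1,c_2>0$ depend only on $p$ and $q$. For $p<0$ the moment is finite because $F(sa)\le\hat\mu_1((sa_1)^{1/q})$. The limit is strictly increasing in $\lambda$, so $\Lambda_\eps(a)\to(c_2/c_1)^{q/p}\|S_a\|_p^q$. This proves (1).

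(2) It suffices to treat $2<p<4$, since we can then let $p\to4$. The function $\ell=\ell(a)=\frac12\E S_a^2$ is linear in $a$. Applying \eqref{fourier} to $S_a$ and to $\sqrt{2\ell}\,Z$ gives $I_\eps(\ell)\to c\Delta(a)$, where $c>0$ depends only on $p$.

Let $m_\eps=\int sw_\eps$. The function $s^{-p/2}$ is integrable at infinity but not at $0$. So $m_\eps\to\infty$, and the probability densities $sw_\eps/m_\eps$ concentrate at $0$. For every fixed $y\in\R$ it follows that
\[
I_\eps\Big(\ell+\frac y{m_\eps}\Big)=I_\eps(\ell)+y\int_0^1\!\!\int_0^\infty e^{-(\ell+uy/m_\eps)s}\,\frac{sw_\eps(s)}{m_\eps}\,ds\,du\longrightarrow c\Delta(a)+y.
\]
Since $I_\eps$ is increasing, this implies
\[
m_\eps\big(\ell(a)-\Lambda_\eps(a)\big)\longrightarrow c\Delta(a).
\]
Hence $\Delta$ is convex (resp.\ concave).

In the log-convex case, $\E|S_a|^p=\Delta+\E|Z|^p(2\ell)^{p/2}$ is therefore convex. Then $\|S_a\|_p^2$ is positive and $1$-homogeneous with convex sublevel sets, so it is convex. In the log-concave case, $\|S_a\|_p^2=(\Delta+\E|Z|^p)^{2/p}$ is concave on the slice $\{2\ell=1\}$, and by $1$-homogeneity on the whole cone.
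\end{proof}

The Khinchin inequalities of \cite[Corollary 3.7]{Mal} cover $-1<p\le2$. We can now add the range $2<p\le4$.

\begin{corollary}
Let $d=1$, $q=2$ and $2<p\le4$, and let the $X_i$ be identically distributed with $\E|X_1|^p<\infty$. In the log-convex case, every $\theta\in S^{n-1}$ satisfies
\[
\|Z\|_p\|X_1\|_2\le\|\theta_1X_1+\dots+\theta_nX_n\|_p\le\|X_1\|_p.
\]
In the log-concave case both inequalities are reversed. These are the best bounds that do not depend on $n$.
\end{corollary}

\begin{proof}
Take $a_i=\theta_i^2$. The function $\Delta$ is homogeneous of degree $p/2>1$, so its convexity (resp.\ concavity) along rays forces $\Delta\ge0$ (resp.\ $\Delta\le0$). This is the comparison with $Z$. The comparison with $X_1$ is Jensen's inequality for $\|S_a\|_p^2$, which is continuous on the closed simplex. Optimality follows from $\theta=e_1$ and from convergence of moments in the central limit theorem.
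\end{proof}

\begin{remark}
For Gaussian mixtures these inequalities are in \cite{ENT}. For such laws the convexity of $\Delta$ also follows from that of the functional $W\mapsto\E W^{p/2}-(\E W)^{p/2}$, proved by Lata{\l}a and Oleszkiewicz \cite{LO00}.
\end{remark}

\section{The class of test functions for $q=2$}\label{secclass}

Sufficiency in Theorem \ref{class} is a short extension of the argument in \cite{Mal}. Necessity requires many laws in each of the two cases. We obtain them by perturbing the Gaussian and adding a small power tail that keeps the density positive, an idea suggested by the pseudo-stable laws of Oleszkiewicz \cite{Ole}.

\subsection{Perturbations of the Gaussian}
Let $g$ be the standard Gaussian density on $\R^d$. Let $\eta$ be the probability density proportional to $(1+|x|^2)^{-m}$, where $2m>N+d$. It has a finite moment of order $N$. Splitting the convolution according to which argument is larger gives $\eta*\eta\le C\eta$, and restricting $g$ to the unit ball gives $g*\eta\ge c\eta$.

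Moreover, $\eta$ is a scale mixture of Gaussians with a finite fourth moment, so $\hat\eta(t)=\E e^{-U|t|^2}$ for some $U>0$ with $\E U^2<\infty$. For unit vectors $\theta$ this gives
\begin{equation}\label{eta}
0\le\partial_r^2\,\hat\eta(\sqrt r\theta)=\E U^2e^{-rU}\le\min(\E U^2,r^{-2})\le C(1+r)^{-2}.
\end{equation}

\begin{lemma}\label{perturb}
Let $\psi:\R^d\to\R$ be smooth and even, with $|\psi(t)|\le C|t|^2$ and with all derivatives of polynomial growth. Let $0<\delta\le1$. For all sufficiently small $\eps>0$, the function
\[
\exp\Big(-\tfrac12|t|^2+\eps\psi(t)+\eps\delta\big(\hat\eta(t)-1\big)\Big)
\]
is the Fourier transform of an even probability density bounded by a multiple of $\eta$.
\end{lemma}

\begin{proof}
Near $\eps=0$, the map $\eps\mapsto\hat ge^{\eps\psi}$ is smooth with values in the Schwartz space. So $\hat ge^{\eps\psi}$ is the Fourier transform of $g+\eps g_\eps$, where $g_\eps$ is real and even and $|g_\eps(x)|\le C\eta(x)/(1+|x|)$ uniformly in $\eps$. Also $e^{\eps\delta\hat\eta}=1+\hat k$, where $k=\sum_{j\ge1}(\eps\delta)^j\eta^{*j}/j!$ satisfies $\eps\delta\eta\le k\le C\eps\delta\eta$.

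Up to the factor $e^{-\eps\delta}$, our function is thus the Fourier transform of
\[
g+\eps g_\eps+g*k+\eps g_\eps*k\ \ge\ g+\eps\eta\Big(c\delta-\frac C{1+|x|}-C\eps\Big).
\]
For small $\eps$ the bracket is positive outside a ball that does not depend on $\eps$, and inside that ball $g$ dominates. So the left-hand side is positive. The same estimates bound it by a multiple of $\eta$. The total mass is $1$, because the function in the statement equals $1$ at $t=0$.
\end{proof}

\subsection{The characterization}

\begin{proof}[Proof of Theorem \ref{class}]
Assume (c), and let $a\prec b$. Put
\[
A(t)=\prod_i\hat\mu_1(\sqrt{b_i}\,t)-\prod_i\hat\mu_1(\sqrt{a_i}\,t).
\]
This is non-negative in the log-convex case and non-positive in the log-concave case. The vectors $S_a$ and $S_b$ have the same covariance, so
\[
\E\langle S_b,\theta\rangle^4-\E\langle S_a,\theta\rangle^4=24\lim_{r\to0}r^{-4}A(r\theta).
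\]
The last integrand in \eqref{rep} is bounded in absolute value by $(2+|x|^4)\min(1,|t|^4)$. Fubini's theorem gives
\[
H(b)-H(a)=24\int\lim_{r\to0}r^{-4}A(r\theta)\,d\sigma(\theta)+\int A\,d\nu,
\]
which proves (a) and (b).

Now assume (a) or (b). Below, the upper sign refers to (a) and the lower sign to (b). Let $L$ be the even tempered distribution defined by $L(\hat f)=\int hf$ for Schwartz functions $f$. Let $\mathcal V$ be the space of real even $\varphi\in C_c^\infty(\R^d)$ with $\varphi(t)=O(|t|^4)$ at $0$.

\smallskip
\emph{Step 1: $L$ is a positive functional on $\mathcal V$.} Let $0\le\varphi_0\in\mathcal V$ and $\beta>0$, and put
\[
\varphi(t)=\varphi_0(t)+\frac{\beta|t|^4}{(1+|t|^2)^2},\qquad\psi(t)=\int_0^1\frac{1-u}{u^2}\,\varphi(\sqrt u\,t)\,du .
\]
For every multi-index $\alpha$ we have $|\partial^\alpha\varphi(t)|\le C_\alpha\min(1,|t|)^{(4-|\alpha|)^+}$. Hence $\psi$ is smooth, its derivatives grow at most polynomially, and
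\[
0\le\psi(t)\le C\int_0^\infty\min(|t|^4,u^{-2})\,du=2C|t|^2.
\]
Since $\psi(\sqrt r\,t)=\int_0^r(r-u)u^{-2}\varphi(\sqrt u\,t)\,du$, we have
\begin{equation}\label{psi}
\partial_r^2\,\psi(\sqrt r\,t)=r^{-2}\varphi(\sqrt r\,t),
\end{equation}
which is at least $\beta(1+r)^{-2}$ when $|t|=1$. Apply Lemma \ref{perturb} to $\pm\psi$. By \eqref{eta} and \eqref{psi}, for all small $\delta$ the resulting laws fall in the log-convex case for the upper sign, and in the log-concave case for the lower sign. They have finite moments of order $N$.

Take $n=2$ and $a=(r,1-r)$ with $0<r<1$. The law of $S_a$ is the convolution of two factors. The first is the Schwartz function with Fourier transform
\[
\hat g(t)\exp\big(\pm\eps\psi(\sqrt r\,t)\pm\eps\psi(\sqrt{1-r}\,t)\big).
\]
The second is a compound Poisson law. It differs from the Dirac mass at $0$ by $O(\eps\delta)$ in the total variation norm weighted by $(1+|x|)^N$, because this norm is submultiplicative under convolution. Writing $\Psi(r)=L\big(\hat g\,\psi(\sqrt r\,\cdot)\big)$, we obtain
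\[
H(r,1-r)=L(\hat g)\pm\eps\big(\Psi(r)+\Psi(1-r)\big)+O(\eps^2+\eps\delta),
\]
with a constant independent of $\eps$ and $\delta$.

By assumption $\pm\big(H(r,1-r)-H(\frac12,\frac12)\big)\ge0$. Divide by $\eps$, let $\eps\to0$, and then let $\delta\to0$. This gives $\Psi(r)+\Psi(1-r)\ge2\Psi(\frac12)$. So, by \eqref{psi},
\[
0\le\Psi''(\tfrac12)=4L\big(\hat g\,\varphi(\cdot/\sqrt2)\big).
\]
Let $\beta\to0$. Every non-negative element of $\mathcal V$ has the form $\hat g\,\varphi_0(\cdot/\sqrt2)$, so Step 1 is complete.

\smallskip
\emph{Step 2: the representation.} This follows the usual derivation of L\'evy--Khinchin formulas; compare \cite[Chapter II]{GV}. For $\varphi\in\mathcal V$, the function $r^{-4}\varphi(r\theta)$ extends to an element of $C_c([0,\infty)\times S^{d-1})$, with value $\partial_\theta^4\varphi(0)/24$ at $r=0$. Every element of that space is dominated by a function of this form. The extension theorem of M.~Riesz and the Riesz representation theorem therefore give
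\begin{equation}\label{L}
L(\varphi)=\int_{S^{d-1}}\partial_\theta^4\varphi(0)\,d\sigma(\theta)+\int_{\R^d\setminus\{0\}}\varphi\,d\nu,\qquad\varphi\in\mathcal V.
\end{equation}
Here $\sigma$ is positive and finite, $\nu$ is positive and may be taken even, and $|t|^4\nu$ is finite on bounded sets.

Let $\chi=\hat k\in C_c^\infty(\R^d)$ be even, with values in $[0,1]$ and equal to $1$ near $0$. The positive measure $(1-\chi)\nu$ equals $(1-\chi)L$, which is the distribution associated with the continuous function $h-h*k$. Testing it against $e^{-\eps|t|^2}$ and letting $\eps\to0$ shows that its mass is $h(0)-h*k(0)<\infty$. Thus $\int\min(1,|t|^4)\,d\nu<\infty$, and \eqref{L} extends to even Schwartz functions that are $O(|t|^4)$ at $0$.

Let $h_0$ be the sum of the two integrals in \eqref{rep}. If $f$ is an even Schwartz function orthogonal to $1$ and to all $x_ix_j$, then $\hat f=O(|t|^4)$, and \eqref{L} gives $\int hf=\int h_0f$. Hence the continuous even function $h-h_0$ is a linear combination of $1$ and the $x_ix_j$. This is (c).
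\end{proof}

\begin{remark}
The laws used in Step 1 have smooth densities with positive integrable Fourier transforms. So (c) is necessary already for $n=2$ and under the standing assumptions of \cite{Mal}.
\end{remark}

\section{Final remarks}\label{final}

Some restriction on $h$ is needed in Theorem \ref{intro}. To see this, take $d=q=1$ and $h(x)=(1-\delta)\cos\delta x+\delta\cos x$, with $\delta>0$ small.

\subsection{The log-convex case}
Let $n=1$ and $\hat\mu_1(t)=e^{-\min(|t|,1)}$, which is a characteristic function by P\'olya's criterion. For $a\ge1$, as $\delta\to0$, the number $G^{-1}(H(a))$ converges to the solution $\Lambda$ of $\Lambda-e^{-\Lambda}=a-e^{-1}$. This is a strictly convex function of $a$. So $G^{-1}\circ H$ is not concave for small $\delta$.

\subsection{The log-concave case}
Let $\hat\mu_i(t)=e^{-|t|-100t^2}$ for all $i$. Take $a_1=y/10$ and $a_2=\dots=a_n=(x-y/10)/(n-1)$, so that $a$ depends linearly on $(x,y)$. Letting $\delta\to0$ and then $n\to\infty$, we get
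\[
\frac{H(a)-1}\delta\longrightarrow e^{-x-y^2}-x-1.
\]
The limit is greater than $-2$ at $(1,4)$ and at $(1.2,0)$, and smaller than $-2$ at their midpoint. So $H$ can be Schur concave without being quasi-concave.

We do not claim that the conditions of Theorem \ref{intro} are necessary. In particular, we do not know whether $H$ is quasi-concave in the log-concave case when $h(x)=e^{-|x|^p}$ and $1<p<2$.

\end{document}
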